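\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}

\title{Tapered Cross-Correlation Periodograms with Minimax Bias for Window-Aligned Periodic Signals in Colored Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine the smallest worst-case bias with which the power spectrum of a periodic signal can be estimated from $M\geq 2$ consecutive windows aligned with its period. The additive noise has mean zero and is wide-sense stationary with an unknown bounded spectral density. Relative to the peak of that density, the answer is exactly $\kappa_M/(2\pi)$, where $\kappa_M$ is the first parameter value at which two eigenvalues of an explicit non-Hermitian tridiagonal matrix collide. This bias is asymptotic to $(0.6046\ldots)/M$. The lower bound covers all estimators and needs only Gaussian noise. It is attained by a cross-correlation periodogram whose two tapers are the eigenvector at the collision and its complex conjugate. This estimator is unbiased in white noise, and its absolute value has bias $O(1/M)$ uniformly in the signal. For estimators that only add up functions of two adjacent windows, the optimum is $1/\pi$ however large $M$ is. The proof also gives the sharp inequality between the uniform and $L^1$ norms of trigonometric polynomials with mean zero, in every degree.
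\end{abstract}

\maketitle

\section{Introduction}\label{intro}
In \cite{Magsino} Magsino analyzed the cross-correlation periodogram (CCP), which builds on a method of Nelson \cite{Nelson}. Where Bartlett's method \cite{Bartlett} takes the squared modulus of each window's Fourier transform, the CCP multiplies the transforms of neighboring windows. For a periodic signal observed over $M\geq3$ aligned windows in white Gaussian noise of variance $\sigma^2$, Magsino proved that the CCP is unbiased. He bounded its noise floor, meaning its expected magnitude on pure noise, by $\sigma^2/\sqrt{2M}$. He also bounded the bias of its absolute value by $\sigma\sqrt{\pi}|X|+\sigma^2/\sqrt{2M}$, where $|X|^2$ is the power being estimated. His experiments suggested that the decay persists in autoregressive noise, and he left tapered and overlapping windows for future work.

The decay comes from independence of the windows, which generally fails when one record of colored noise is cut into consecutive pieces. Part of the noise then looks periodic and is reported as signal. We ask how much of this error is unavoidable, and which tapers remove the rest.

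Tapers have long been used to control bias. Welch's method \cite{Welch}, Thomson's multitaper method \cite{Thomson} and the minimum bias tapers of Riedel and Sidorenko \cite{Riedel} use nonnegative spectral windows to estimate a spectral density. Here the density is the quantity to be rejected, and a spectral window that cancels white noise must have mean zero. A simple way to get such a window is to split the periods into two groups and cross-correlate the group averages, an idea closely related to Schimmel's $(\pm)$ reference \cite{Schimmel}. This already gives a noise floor of order $1/M$, so we do not claim that rate as new. Our concern is the exact optimum over all estimators.

The problem leads to minimizing the $L^1$ norm of a trigonometric polynomial with value one at the origin and mean zero. Without the condition on the mean this is the classical Nikolskii problem, surveyed in \cite{GorbachevSurvey}. Its large degree limit is governed by the H\"ormander--Bernhardsson constant $0.5409\ldots$ \cite{HB,Levin}. Bondarenko, Ortega-Cerd\`a, Radchenko and Seip \cite{BORS} factored the limiting extremal function as $\Phi(z)\Phi(-z)$ and showed that, after rescaling, the Fourier transform of $\Phi$ is an eigenfunction of
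\begin{equation}\label{legendre}
g\longmapsto-\big((1-u^2)g'\big)'-iau\,g,\qquad -1\leq u\leq 1,
\end{equation}
at $a=1.4519\ldots$. They also proved that the spectrum is real and simple for $0<a<3/2$. Later work treats higher dimensions \cite{GorbachevDim} and a connection with Painlev\'e equations \cite{Littmann}. We borrow from \cite{BORS} the factorization, the Wronskian identity and the use of the Legendre basis, all in discrete form. To our knowledge, the problem with mean zero has not been solved before.

Our main contribution is to show that this problem is solved at the point where the spectrum stops being simple. Eigenvalue collisions of this kind are called exceptional points \cite{Heiss}, and for the operator \eqref{legendre} they have been studied numerically in quantum mechanics \cite{JonesSmith}. It is well known that the eigenvector $h$ of a complex symmetric matrix at such a point satisfies $\sum_m h_m^2=0$. This is precisely the condition for the cross-correlation of the tapers $h$ and $h^*$ to cancel white noise.

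Theorem \ref{main thm} gives the resulting minimax bias for every number of windows, window length and frequency. With two windows the optimal estimator is the CCP itself. Corollary \ref{local corr} shows that no sum of functions of adjacent windows has a worst-case bias that decays in colored noise. Theorem \ref{floor thm} shows that the tapered estimator has a nearly optimal noise floor, and its bound has no term like $\sigma\sqrt\pi|X|$. Theorem \ref{ineq thm} states the underlying sharp inequality.

Section \ref{setup} describes the model and the estimator, and explains what happens to the CCP when the windows are dependent. Section \ref{analysis} contains the theorems and their proofs. Section \ref{examples} compares several estimators and evaluates the constants, and Section \ref{discussion} discusses the remaining restrictions.

\section{Setup and Preliminaries}\label{setup}
\subsection{Model and Notation}\label{model}
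Fix integers $M\geq2$, $L\geq1$ and $0\leq f<L$, and put $d=M-1$. We observe
\[
y(t)=x(t)+n(t),\qquad t=0,\dots,LM-1,
\]
where $x$ is an arbitrary real $L$-periodic signal. The transform of the $m$-th window is
\[
Y_m=\frac1{\sqrt L}\sum_{t=0}^{L-1}y(mL+t)e^{-2\pi ift/L}=X+N_m,\qquad m=0,\dots,d,
\]
where $X$ and $N_m$ are the corresponding transforms of $x$ and $n$. The goal is to estimate $|X|^2$. A star denotes complex conjugation.

For a $2\pi$-periodic function $g$ we write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g$ and $\|g\|_1=\langle|g|\rangle$. A \emph{noise} is any real sequence of random variables with mean zero and
\[
\E\big(n(t+k)n(t)\big)=\langle S(\omega)e^{ik\omega}\rangle,\qquad t,k\in\mathbb Z,
\]
for some bounded even function $S\geq0$, its spectral density. The noise is \emph{white} if $S$ is constant, and we allow $S=0$. We write $\osc(S)$ for the essential supremum of $S$ minus its essential infimum.

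An \emph{estimator} is any real Borel function $y\mapsto P_y$ of the whole record. Its \emph{bias constant} $B(P)$ is the smallest number $B$ such that
\begin{equation}\label{bias constant}
\big|\E(P_y)-|X|^2\big|\leq B\,\|S\|_\infty\qquad\text{for every signal and every noise.}
\end{equation}
We set $B(P)=\infty$ if there is no such number, or if $P_y$ is not always integrable.

\subsection{Tapered Cross-Correlation Periodogram}\label{method}
The CCP of \cite{Magsino} is
\[
P^{(CCP)}_y=\frac1M\sum_{m=0}^{d}\mathrm{Re}(Y_mY_{m+1}^*),\qquad Y_M:=Y_0 .
\]
To define its tapered version, let $a_m=m(M-m)$ and define two real symmetric $M\times M$ matrices by
\[
(Dh)_m=a_m(h_m-h_{m-1})+a_{m+1}(h_m-h_{m+1}),\qquad (Jh)_m=\Big(m-\frac d2\Big)h_m .
\]
Since $a_0=a_M=0$, no boundary conditions are needed. Put
\begin{equation}
H(\kappa)=D+i\kappa J.
\end{equation}
Let $\kappa_M$ be the smallest $\kappa>0$ at which $H(\kappa)$ has a repeated eigenvalue, and let
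\[
b_M=\frac{\kappa_M}{2\pi}.
\]
Let $h$ be the eigenvector for this repeated eigenvalue, scaled so that $\sum_mh_m=1$. Lemma \ref{collision} shows that these objects are well defined. The \emph{tapered CCP} is
\begin{equation}\label{tapered}
P^{(T)}_y=\mathrm{Re}\Big[\Big(\sum_mh_mY_m\Big)\Big(\sum_mh_m^*Y_m\Big)^*\Big]
=\Big|\sum_m(\mathrm{Re}\,h_m)Y_m\Big|^2-\Big|\sum_m(\mathrm{Im}\,h_m)Y_m\Big|^2 .
\end{equation}
It cross-correlates two fully overlapping tapered copies of the record. The tapers depend only on $M$. The spectral window of the estimator is
\begin{equation}\label{window}
W(\theta)=\sum_{m,m'}h_mh_{m'}e^{i(m-m')\theta}=\Phi(\theta)\Phi(-\theta),
\qquad \Phi(\theta)=\sum_mh_me^{i(m-d/2)\theta}.
\end{equation}

For $M=2$ the eigenvalues of $H(\kappa)$ are $1\pm\sqrt{1-\kappa^2/4}$. Hence $\kappa_2=2$, $b_2=1/\pi$, $h=\frac12(1+i,1-i)$ and $W(\theta)=\cos\theta$. In this case \eqref{tapered} reduces to $\mathrm{Re}(Y_0Y_1^*)$, which is the CCP.

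\subsection{Relaxation of the Independence Assumption}\label{dependence}
Expanding the transforms gives
\begin{equation}\label{covariance}
\E(N_mN_{m'}^*)=\big\langle S(\omega)F(\omega)e^{i(m-m')L\omega}\big\rangle,
\qquad F(\omega)=\frac1L\Big|\sum_{t=0}^{L-1}e^{it(\omega-2\pi f/L)}\Big|^2 .
\end{equation}
The Fej\'er kernel $F$ is nonnegative, has mean one and has degree less than $L$. The Fourier coefficients of $g(L\omega)$ vanish except at multiples of $L$, so
\begin{equation}\label{fejer}
\langle F(\omega)g(L\omega)\rangle=\langle g\rangle
\end{equation}
for every bounded $2\pi$-periodic $g$.

As $M\to\infty$, the expectation of the CCP on pure noise tends to $\mathrm{Re}\,\E(N_0N_1^*)$. For autoregressive noise with covariances $\alpha^{|k|}$, summing two geometric series gives
\[
\E(N_0N_1^*)=\frac{\zeta}{L}\Big(\frac{1-\alpha^L}{1-\zeta}\Big)^2,\qquad \zeta=\alpha e^{2\pi if/L}.
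\]
So consecutive windows of one autoregressive record are dependent, and the noise floor of the CCP generally stops decaying. For $\alpha=1/2$, $L=100$ and $f=10$ the real part is about $3\times10^{-4}$, too small to show in an experiment of the size reported in \cite{Magsino}. The effect can be much larger. If $S$ is the indicator of $\{\cos L\omega>0\}$, then \eqref{covariance} and \eqref{fejer} give $\E(N_0N_1^*)=1/\pi$.

\section{Statistical Analysis of the Estimator}\label{analysis}
\subsection{Analysis of the Bias in Colored Noise}\label{bias analysis}
The main result says that the tapered CCP has the smallest bias constant of any estimator.

\begin{thm}\label{main thm}
In the model of Section \ref{model}, the following hold for all $M\geq2$, $L$ and $f$.
\begin{itemize}
\item[a.] Every estimator satisfies $B(P)\geq b_M$. This remains true if \eqref{bias constant} is required only for Gaussian noise.
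\item[b.] For every signal and every noise,
\[
\big|\E(P^{(T)}_y)-|X|^2\big|\leq b_M\osc(S).
\]
In particular, $P^{(T)}$ is unbiased in white noise and $B(P^{(T)})=b_M$.
\item[c.] The limit $b_\infty=\lim_{M\to\infty}Mb_M$ exists, $0.6046<b_\infty<0.6047$, and
\[
\frac{b_\infty}{M}\leq b_M<\frac{\sqrt{15}}{2\pi\sqrt{M^2-1}} .
\]
\end{itemize}
\end{thm}

The estimators in part a need not be quadratic, and they may use every frequency bin. They are also not required to cancel white noise. The optimal estimator does so anyway.

The CCP and Bartlett's method are both sums of terms that each involve only a short stretch of data, apart from the term of the CCP that wraps around. The next corollary gives the exact limit of all such methods.

\begin{corr}\label{local corr}
Let $2\leq K\leq M$. Consider estimators that are finite sums of terms, each of which depends on at most $K$ consecutive windows and is integrable for every signal and noise. The smallest bias constant in this class is $b_K$, whatever the value of $M$. For $K=2$ it equals $1/\pi$ and is attained by $\frac1{M-1}\sum_{m=0}^{M-2}\mathrm{Re}(Y_mY_{m+1}^*)$.
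\end{corr}

We prove both statements after four lemmas. We use the following standard facts about the discrete Chebyshev polynomials, which are the Hahn polynomials with $\alpha=\beta=0$ \cite[Section 9.5]{Koekoek}. They form a real orthonormal basis $p_0,\dots,p_d$ of $\mathbb C^M$, with $p_0(m)=M^{-1/2}$ and $p_l(d-m)=(-1)^lp_l(m)$, and
\[
Dp_l=l(l+1)p_l,\qquad Jp_l=\beta_lp_{l-1}+\beta_{l+1}p_{l+1},\qquad
\beta_l^2=\frac{l^2(M^2-l^2)}{4(4l^2-1)},\quad\beta_l\geq0 .
\]
We set
\[
\tau=\kappa^2\beta_1^2=\frac{\kappa^2(M^2-1)}{12},\qquad
r_l=\frac{\beta_l^2}{\beta_1^2}=\frac{3l^2}{4l^2-1}\cdot\frac{M^2-l^2}{M^2-1},
\]
and note that $r_l\leq4/5$ for $l\geq2$. For real $\mu<6$ define a finite continued fraction by
\begin{equation}\label{fraction}
C_M=0,\qquad C_l=\frac{\tau r_l}{l(l+1)-\mu+C_{l+1}}\quad(2\leq l\leq d).
\end{equation}

\begin{lemma}\label{collision}
The number $\kappa_M$ exists and satisfies $\kappa_M^2<15/(M^2-1)$. For $0\leq\kappa\leq\kappa_M$, the eigenvalue $\mu$ of $H(\kappa)$ with smallest real part lies in $[0,2)$ and has a unique eigenvector $h$ with $\sum_mh_m=1$. This vector is continuous in $\kappa$ and satisfies $h_0\neq0$ and $h_{d-m}=h_m^*$. At $\kappa=\kappa_M$, the eigenvalue $\mu$ is the only repeated one and the only one with real part below $4$, and
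\begin{equation}\label{self orthogonal}
\sum_mh_m^2=0,\qquad \sum_m|h_m|^2\leq\frac{32}{15M}.
\end{equation}
\end{lemma}

\begin{proof}
Write $h=\sum_l(-i)^l\xi_lp_l$. The equation $H(\kappa)h=\mu h$ becomes
\begin{equation}\label{recurrence}
\big(l(l+1)-\mu\big)\xi_l+\kappa\beta_{l+1}\xi_{l+1}=\kappa\beta_l\xi_{l-1},\qquad 0\leq l\leq d.
\end{equation}
Thus $H(\kappa)$ is similar to a real matrix, and its spectrum is closed under conjugation.

We first locate the small real eigenvalues. Let $\kappa>0$ and let $\mu<6$ be real. The equations \eqref{recurrence} with $l\geq2$ are equivalent to
\begin{equation}\label{ratio}
\xi_l=\frac{\kappa\beta_l}{l(l+1)-\mu+C_{l+1}}\,\xi_{l-1},\qquad 2\leq l\leq d.
\end{equation}
The other two then read $\mu\xi_0=\kappa\beta_1\xi_1$ and $(2-\mu+C_2)\xi_1=\kappa\beta_1\xi_0$. Therefore $\mu$ is an eigenvalue exactly when
\begin{equation}\label{eigen equation}
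G_M(\tau,\mu):=\frac{\mu(2-\mu)}{\tau}+\frac{\mu C_2}{\tau}=1 .
\end{equation}
In that case $\xi_0\neq0$ and every $\xi_l/\xi_0$ is real. Equation \eqref{eigen equation} forces $\mu>0$. Also,
\begin{equation}\label{C bound}
0\leq\frac{C_2}{\tau}\leq\frac4{5(6-\mu)},
\end{equation}
and
\[
\mu(2-\mu)+\frac{\mu}{6-\mu}<\frac54\qquad\text{for }0\leq\mu\leq4 .
\]
To check the last inequality, put $w=\mu-1$. The right side minus the left side, multiplied by $6-\mu$, equals $(5-w)w^2-\frac54w+\frac14\geq2w^2-\frac54w+\frac14>0$. These inequalities show that there is no real eigenvalue $\mu\leq4$ when $\tau=5/4$. Since $\mu(2-\mu)\leq0$ on $[2,4]$, they also show that there is no eigenvalue in $[2,4]$ when $0<\tau\leq5/4$.

Next we find the collision. If $\tau\leq5/4$, then $\|\kappa J\|=\kappa d/2<\sqrt{15}/2<2$. Because $D$ is Hermitian, every eigenvalue of $H(\kappa)$ is at distance less than $2$ from one of the numbers $l(l+1)=0,2,6,12,\dots$. By continuity from $\kappa=0$, exactly two eigenvalues, counted with multiplicity, have real part below $4$. The others lie in separate discs and are simple. The squared difference of the first two is real and continuous in $\kappa$. It is positive at $\kappa=0$, and it is negative at $\tau=5/4$, where the two are nonreal conjugates. Its first zero is $\kappa_M$. On $[0,\kappa_M]$ the two eigenvalues are real, and the smaller one, $\mu$, is continuous and lies in $[0,2)$.

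The off-diagonal entries $-a_1,\dots,-a_d$ of $H(\kappa)$ are nonzero. Hence an eigenvector has $h_0\neq0$, and each $h_m/h_0$ is a polynomial in $\kappa$ and $\mu$. Moreover $\sum_mh_m=\sqrt M\xi_0\neq0$, which also holds at $\kappa=0$, where $h$ is constant. This gives uniqueness and continuity of the normalized eigenvector. For that vector $\xi_0=M^{-1/2}$, so all $\xi_l$ are real. The parity of $p_l$ then gives $h_{d-m}=h_m^*$.

Finally let $\kappa=\kappa_M$. The eigenvalue $\mu$ is double and its eigenspace is one-dimensional, so $h=(H-\mu)g$ for some vector $g$. Since $H$ equals its transpose,
\[
\sum_mh_m^2=h^{\mathsf T}(H-\mu)g=\big((H-\mu)h\big)^{\mathsf T}g=0 .
\]
Equivalently, the sums of $\xi_l^2$ over even $l$ and over odd $l$ have a common value $v$. For $l\geq2$ we have $\kappa^2\beta_l^2=\tau r_l\leq1$, so \eqref{ratio} gives $|\xi_l|\leq|\xi_{l-1}|/4$. Summing squares over even $l$ yields $v\leq1/M+v/16$. Hence $\sum_m|h_m|^2=2v\leq32/(15M)$.
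\end{proof}

The next two lemmas are finite counterparts of the quadratic differential equation and the summation formulas in \cite{BORS}.

\begin{lemma}\label{zeros}
For $0\leq\kappa\leq\kappa_M$, define $\Phi$ and $W$ by \eqref{window} from the vector in Lemma \ref{collision}, and put $\Psi(\theta)=\Phi(-\theta)$ and $s(\theta)=2-2\cos\theta$. Then $\Phi$ is real on the real line, and
\begin{equation}\label{wronskian}
s\,(\Phi'\Psi-\Phi\Psi')=\kappa(1-W)
\end{equation}
for all complex $\theta$. The polynomial $R(z)=\sum_mh_mz^m$ has $d$ simple zeros, all on the unit circle.
\end{lemma}

\begin{proof}
The symmetry $h_{d-m}=h_m^*$ makes $\Phi$ real. Let $\gamma=(M^2-1)/4$ and $e_j(\theta)=e^{ij\theta}$. Differentiating gives
\[
(se_j')'+\gamma se_j=2(\gamma-j^2)e_j-\big(\gamma-j(j+1)\big)e_{j+1}-\big(\gamma-j(j-1)\big)e_{j-1}.
\]
For $j=m-d/2$ we have $\gamma-j(j+1)=a_{m+1}$ and $\gamma-j(j-1)=a_m$. So this operator acts on the coefficients of $\Phi$ as $D$, while differentiation acts as $iJ$. The eigenvalue equation and its reflection are therefore
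\[
(s\Phi')'+\gamma s\Phi+\kappa\Phi'=\mu\Phi,\qquad
(s\Psi')'+\gamma s\Psi-\kappa\Psi'=\mu\Psi .
\]
Multiply the first by $\Psi$ and the second by $\Phi$, and subtract. The result says that $s(\Phi'\Psi-\Phi\Psi')+\kappa W$ has derivative zero. Its value at $\theta=0$ is $\kappa$, which proves \eqref{wronskian}.

Since $h_d=h_0^*\neq0$, the polynomial $R$ has degree $d$ and $R(0)\neq0$. If $\kappa>0$, then \eqref{wronskian} gives
\begin{equation}\label{at zero}
s\,\Phi'\Psi=\kappa\qquad\text{at every complex zero of }\Phi,
\end{equation}
so the zeros of $R$ are simple. If $\kappa=0$, they are the $M$-th roots of unity other than $1$, and are again simple.

The set of $\kappa\in[0,\kappa_M]$ for which all zeros lie on the circle is closed and contains $0$. It is also open. Indeed, the symmetry of $h$ makes the zero set invariant under $z\mapsto1/z^*$. A small symmetric neighborhood of a simple zero on the circle contains exactly one zero for nearby $\kappa$, and that zero must be its own reflection. The set is therefore the whole interval.
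\end{proof}

From now on $h$, $\Phi$ and $W$ refer to $\kappa=\kappa_M$. Let $\chi$ be the indicator function of $\{W>0\}$, which is even, and put $\lambda=\langle\chi\rangle-b_M$.

\begin{lemma}\label{moments}
Every trigonometric polynomial $V$ of degree at most $d$ satisfies
\begin{equation}\label{quadrature}
\langle\chi V\rangle=\lambda\langle V\rangle+b_MV(0).
\end{equation}
Moreover $0<\lambda<1$, $\langle W\rangle=0$ and $\|W\|_1=2b_M$.
\end{lemma}

\begin{proof}
Let $e^{i\theta_1},\dots,e^{i\theta_d}$ be the zeros of $R$. The zeros of $W$ modulo $2\pi$ are the points $\pm\theta_j$. By \eqref{at zero}, $W'(\theta_j)=\kappa_M/s(\theta_j)>0$. Since $W$ is even, $W'(-\theta_j)<0$. Thus $\{W>0\}$ consists of $d$ arcs, whose left endpoints are the $\theta_j$ and whose right endpoints are the $-\theta_j$, in some order. Integrating over these arcs gives
\[
I_k:=\int_{-\pi}^{\pi}\chi(\theta)\cos k\theta\,d\theta=-\frac2k\sum_j\sin k\theta_j,\qquad k\geq1 .
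\]

Now take $\mathrm{Im}\,\theta>0$ and $z=e^{i\theta}$. Up to nonzero constant factors, $\Phi$ and $\Psi$ equal
\[
e^{-id\theta/2}\prod_j(1-ze^{-i\theta_j})\qquad\text{and}\qquad e^{-id\theta/2}\prod_j(1-ze^{i\theta_j}).
\]
Their logarithmic derivatives with respect to $\theta$ satisfy
\[
\frac{\Phi'}{\Phi}-\frac{\Psi'}{\Psi}
=-i\sum_{k\geq1}z^k\sum_j\big(e^{-ik\theta_j}-e^{ik\theta_j}\big)=\sum_{k\geq1}kI_kz^k .
\]
On the other hand, $-1/s=z/(1-z)^2=\sum_{k\geq1}kz^k$, and $1/W=O(z^d)$ as $z\to0$. Dividing \eqref{wronskian} by $sW$ therefore gives
\[
\frac{\Phi'}{\Phi}-\frac{\Psi'}{\Psi}=-\frac{\kappa_M}{s}+\frac{\kappa_M}{sW}
=\kappa_M\sum_{k\geq1}kz^k+O(z^{d+1}).
\]
Comparing coefficients, $I_k=\kappa_M$ for $1\leq k\leq d$. As $\chi$ is even, its Fourier coefficients with $1\leq|k|\leq d$ all equal $b_M$. This proves \eqref{quadrature}.

Taking $V=1-\cos\theta$ gives $\lambda=\langle\chi(\theta)(1-\cos\theta)\rangle$, which lies in $(0,1)$ because $W$ changes sign. By \eqref{self orthogonal}, $\langle W\rangle=\sum_mh_m^2=0$. Hence $\|W\|_1=2\langle\chi W\rangle=2b_MW(0)=2b_M$.
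\end{proof}

\begin{lemma}\label{limit}
On the rectangle $1\leq\tau\leq5/4$, $0\leq\mu\leq2$, the functions $G_M$ converge uniformly to
\[
G_\infty(\tau,\mu)=\frac{\mu(2-\mu)}{\tau}+
\cfrac{4\mu/5}{6-\mu+\cfrac{27\tau/35}{12-\mu+\cfrac{48\tau/63}{20-\mu+\cdots}}},
\]
which is obtained from \eqref{fraction} with $r_l=3l^2/(4l^2-1)$. The function $\max_\mu G_\infty(\tau,\mu)$ is strictly decreasing and equals $1$ at a unique point $\tau_\infty$. Moreover, $Mb_M\to\sqrt{3\tau_\infty}/\pi$.
\end{lemma}

\begin{proof}
On the rectangle, the numerators in \eqref{fraction} are at most $1$ and the denominators are at least $4$. So $0\leq C_l\leq1/4$, and each map $C_{l+1}\mapsto C_l$ has Lipschitz constant at most $1/16$. Truncation errors thus decay geometrically, uniformly in $M$. Since each $r_l$ converges, $G_M\to G_\infty$ uniformly.

Downward induction in \eqref{fraction} shows that $C_l$ is nondecreasing in $\tau$ and that $C_l/\tau$ is nonincreasing. These properties pass to the limit, so $G_\infty$ is strictly decreasing in $\tau$ for $0<\mu<2$. For finite or infinite $M$, \eqref{C bound} gives
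\[
G_M(\tau,0)=0,\qquad G_M(\tau,2)\leq\frac25,\qquad G_M(\tau,1)\geq\frac1\tau .
\]
The maximum over $\mu$ is therefore attained in $(0,2)$, and it too is strictly decreasing in $\tau$.

Let $\tau_M=\kappa_M^2(M^2-1)/12$. By Lemma \ref{collision}, the equation $G_M(\tau_M,\mu)=1$ has exactly one root in $[0,2]$. Since $G_M<1$ at both endpoints,
\begin{equation}\label{max equation}
\max_{0\leq\mu\leq2}G_M(\tau_M,\mu)=1 .
\end{equation}
In particular $1\leq\tau_M<5/4$. Every limit point of $\tau_M$ solves $\max_\mu G_\infty(\tau,\mu)=1$, so $\tau_M\to\tau_\infty$. The last claim follows from $b_M=\sqrt{3\tau_M}/(\pi\sqrt{M^2-1})$.
\end{proof}

The lower bound below uses the standard device of making the signal random so that two hypotheses become indistinguishable \cite[Chapter 2]{Tsybakov}. Extremal densities with only two values are typical of the Markov moment problem \cite{Krein}.

\begin{proof}[Proof of Theorem \ref{main thm}]
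For part a, let $n_1$ and $n_2$ be stationary Gaussian noises with spectral densities
\[
S_1(\omega)=(1-\lambda)\chi(L\omega),\qquad S_2(\omega)=\lambda\big(1-\chi(L\omega)\big).
\]
Then $S_1-S_2=\chi(L\omega)-\lambda$. By Lemma \ref{moments}, the Fourier coefficient of this difference at a lag $k$ with $|k|<LM$ equals $b_M$ if $L$ divides $k$, and equals zero otherwise.

Let $x$ be a random $L$-periodic signal, independent of $n_2$, whose samples $x(0),\dots,x(L-1)$ are independent centered Gaussians of variance $b_M$. Its covariances are exactly these coefficients, and $\E|X|^2=b_M$. Hence
\begin{equation}\label{same law}
\big(n_1(t)\big)_{0\leq t<LM}\quad\text{and}\quad\big(x(t)+n_2(t)\big)_{0\leq t<LM}\quad\text{have the same distribution.}
\end{equation}
Suppose that $P$ satisfies \eqref{bias constant} for Gaussian noise with a finite constant $B$. Then $P_{n_1}$ is integrable, so $P_{x+n_2}$ is integrable as well. Conditioning on $x$ gives
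\[
B(1-\lambda)\geq\E(P_{n_1})=\E(P_{x+n_2})\geq\E|X|^2-B\lambda=b_M-B\lambda .
\]
Therefore $B\geq b_M$.

For part b, we combine \eqref{tapered}, \eqref{window} and \eqref{covariance} with $\sum_mh_m=1$ to get
\[
\E(P^{(T)}_y)-|X|^2=\langle S(\omega)F(\omega)W(L\omega)\rangle .
\]
By \eqref{fejer} and $\langle W\rangle=0$, subtracting a constant from $S$ does not change the right side. Subtract the midpoint of the essential range of $S$. The bias is then at most
\[
\tfrac12\osc(S)\,\langle F(\omega)|W(L\omega)|\rangle=\tfrac12\osc(S)\|W\|_1=b_M\osc(S)
\]
in absolute value.

For part c, the upper bound is in Lemma \ref{collision} and the limit is in Lemma \ref{limit}. Its numerical value is verified in Section \ref{constants}. For the lower bound, regard a record of $kM$ windows of length $L$ as $M$ windows of length $kL$. The transform of $x$ over a long window, at frequency $kf$, is $\sqrt kX$. The tapered CCP for the long windows, divided by $k$, thus estimates $|X|^2$ with bias constant at most $b_M/k$. By part a, $kMb_{kM}\leq Mb_M$. Letting $k\to\infty$ gives $b_\infty\leq Mb_M$.
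\end{proof}

\begin{proof}[Proof of Corollary \ref{local corr}]
Construct $n_1$, $n_2$ and $x$ as above, with $K$ in place of $M$. By stationarity, \eqref{same law} holds on every run of $K$ consecutive windows. Hence $\E(P_{n_1})=\E(P_{x+n_2})$ term by term, and the same argument gives $B(P)\geq b_K$. Averaging the tapered CCP for $K$ windows over all such runs attains this value.
\end{proof}

The lower bounds persist if the noise is known to be a Gaussian autoregression of unrestricted order. To see this, fix $\epsilon>0$ and take a Fej\'er mean of $S_j+\epsilon$ for $j=1,2$. Restore its Fourier coefficients with $|k|<LM$ to their original values. If the order of the mean is large, the result is a strictly positive trigonometric polynomial bounded by $\|S_j\|_\infty+3\epsilon/2$. For a strictly positive density with summable covariances, the Yule--Walker autoregression of order $p$ has the same covariances up to lag $p$, and its density converges uniformly to the given one as $p\to\infty$ \cite{Baxter}. We obtain two autoregressions that satisfy \eqref{same law} and whose densities have peaks adding up to at most $1+4\epsilon$. So $B(1+4\epsilon)\geq b_M$ for every $\epsilon>0$.

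\subsection{Analysis of the Noise Floor}\label{floor analysis}
We now turn to the expected magnitude of the estimator, which is the quantity bounded in \cite{Magsino}. The tapers were chosen to minimize bias, but they are close to optimal for this purpose too.

\begin{thm}\label{floor thm}
In the model of Section \ref{model}, the following hold for all $M\geq2$.
\begin{itemize}
\item[a.] For every signal and every noise,
\[
-b_M\osc(S)\leq\E|P^{(T)}_y|-|X|^2\leq\frac{32}{15M}\|S\|_\infty .
\]
\item[b.] If $P$ is unbiased for every signal and every white noise, then $\E|P_n|\geq2\sigma^2/M$ for some white noise of variance $\sigma^2$.
\item[c.] Let $n$ be white Gaussian noise of variance $\sigma^2>0$, and let $f\neq0,L/2$. Then $\E|P^{(T)}_n|\leq16\sigma^2/(15M)$. Every estimator that is unbiased for all signals in this noise satisfies $\E|P_n|\geq2\sigma^2/(eM)$.
\item[d.] The smallest bias constant of a nonnegative estimator is $1/M$.
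\end{itemize}
\end{thm}

By parts a and b, the worst-case noise floor of the tapered CCP is within a factor $16/15$ of the best possible among estimators that are unbiased in all white noise. Part d shows that allowing negative estimates is what lowers the optimal bias constant from $1/M$ to $b_M$.

\begin{proof}
By \eqref{covariance} and \eqref{fejer}, any coefficients $c_m$ with sum one satisfy
\begin{equation}\label{energy}
0\leq\E\Big|\sum_mc_mY_m\Big|^2-|X|^2\leq\|S\|_\infty\sum_m|c_m|^2 .
\end{equation}
Also $|P^{(T)}_y|\leq\frac12|\sum_mh_mY_m|^2+\frac12|\sum_mh_m^*Y_m|^2$. The upper bound in part a now follows from \eqref{self orthogonal}, and the lower bound follows from Theorem \ref{main thm}.

For parts b and d, let $\Pi$ be the orthogonal projection of $\mathbb R^{LM}$ onto the $L$-periodic vectors, and let $g$ be a standard Gaussian vector. According to an independent fair coin, put $n=\sqrt2\sigma\Pi g$ or $n=\sqrt2\sigma(I-\Pi)g$. This vector has covariance $\sigma^2I$, and concatenating independent copies extends it to a white noise. An estimator as in part b, or one with finite bias constant, returns $|X|^2$ on every noiseless signal. The periodic signal $\sqrt2\sigma\Pi g$ has expected power $2\sigma^2/M$ at frequency $f$, so
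\[
\E\max(P_n,0)\geq\frac{\sigma^2}{M}.
\]
If $\E(P_n)=0$, then $\E|P_n|$ is twice the left side, which proves part b. If $P\geq0$, we get $B(P)\geq1/M$. By \eqref{energy}, this value is attained by $|\bar Y|^2$, where $\bar Y=\frac1M\sum_mY_m$.

For part c, the $N_m$ are independent circular complex Gaussians of variance $\sigma^2$. By \eqref{self orthogonal}, the vectors $\mathrm{Re}\,h$ and $\mathrm{Im}\,h$ are orthogonal and have the same squared norm $v\leq16/(15M)$. So \eqref{tapered} is the difference of two independent exponential variables with mean $\sigma^2v$, and $\E|P^{(T)}_n|=\sigma^2v$.

With $\sigma$ fixed, the average $\bar y\in\mathbb R^L$ of the $M$ periods is a complete sufficient statistic for $x$. Every unbiased estimator therefore satisfies $\E(P_y\mid\bar y)=|\bar Y|^2-\sigma^2/M$. When $x=0$, the variable $M|\bar Y|^2/\sigma^2$ is standard exponential, and Jensen's inequality gives
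\[
\E|P_n|\geq\frac{\sigma^2}{M}\int_0^\infty|u-1|e^{-u}\,du=\frac{2\sigma^2}{eM}.\qedhere
\]
\end{proof}

\subsection{Analysis of Spectral Windows with Mean Zero}\label{window analysis}
The optimality of $W$ can be stated without any reference to estimation. The passage from polynomials to entire functions below is the usual one for Nikolskii constants; see \cite{GorbachevSurvey,Levin}.

\begin{thm}\label{ineq thm}
Let $M\geq2$. Every trigonometric polynomial $V$ of degree less than $M$ with mean zero satisfies
\[
\|V\|_\infty\leq\frac1{2\kappa_M}\int_{-\pi}^{\pi}|V(\theta)|\,d\theta,
\]
with equality exactly for constant multiples of translates of $W$. Every entire function $\varphi\in L^1(\mathbb R)$ of exponential type at most $\pi$ with $\int_{\mathbb R}\varphi=0$ satisfies
\[
|\varphi(0)|\leq\frac1{4b_\infty}\int_{\mathbb R}|\varphi| ,
\]
and the constant $1/(4b_\infty)=0.4134\ldots$ is sharp.
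\end{thm}

\begin{proof}
After a translation and multiplication by a constant of modulus one, we may assume $V(0)=\|V\|_\infty$. Let $U=\mathrm{Re}\,V$. Since $\langle U\rangle=0$, Lemma \ref{moments} gives
\[
\|V\|_1\geq\|U\|_1=2\langle\max(U,0)\rangle\geq2\langle\chi U\rangle=2b_MV(0).
\]
This is the first inequality, and $W$ attains equality. Conversely, equality forces $V$ to be real, nonnegative on $\{W>0\}$ and nonpositive on $\{W<0\}$. Then $V$ vanishes at all $2d$ zeros of $W$, so it is a multiple of $W$.

For the second inequality, the transform $\widehat\varphi(\omega)=\int\varphi(u)e^{-i\omega u}du$ is continuous and vanishes at $0$ and outside $(-\pi,\pi)$. The $2\pi$-periodization of $\varphi(M\theta/\pi)$ is therefore almost everywhere equal to
\[
V(\theta)=\frac1{2M}\sum_{0<|k|<M}\widehat\varphi(\pi k/M)e^{ik\theta},
\]
and $\|V\|_1\leq\frac1{2M}\int|\varphi|$. Thus $|V(0)|\leq\frac1{4Mb_M}\int|\varphi|$. The value $V(0)$ is a Riemann sum that converges to $\varphi(0)$ as $M\to\infty$, which proves the inequality.

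For sharpness, write $\operatorname{sinc}u=(\sin u)/u$ and take $\varphi(u)=W(\pi u/M)\operatorname{sinc}^2(\pi u/(2M))$. This function has type at most $\pi$, and $\varphi(0)=1$. The identity $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(u+\pi j)=1$ gives $\int\varphi=2M\langle W\rangle=0$ and $\int|\varphi|=4Mb_M$, which tends to $4b_\infty$.
\end{proof}

\section{Examples and Numerical Values}\label{examples}
\subsection{Direct Comparison to Simpler Estimators}\label{comparison}
Each estimator in Table \ref{comparison table} has bias $\langle S(\omega)F(\omega)V(L\omega)\rangle$ for a real even spectral window $V$. By \eqref{fejer}, its bias constant is the larger of the means of the positive and negative parts of $V$. For example, the CCP has $V(\theta)=\frac{M-1}{M}\cos\theta+\frac1M\cos((M-1)\theta)$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Estimator & Unbiased in white noise & Bias constant\\
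\hline
Bartlett's method & no & $1$\\
CCP & yes & tends to $1/\pi$\\
Coherent average $|\bar Y|^2$ & no & $1/M$\\
CCP of the two half-record averages ($M$ even) & yes & $2/(\pi M)$\\
Tapered CCP & yes & $b_M$\\
\hline
\end{tabular}
\caption{Worst-case bias relative to the peak of the noise spectrum.}
\label{comparison table}
\end{table}

Most of the improvement over the CCP comes from correlating long stretches of the record. The value $2/(\pi M)$ in the fourth row is at most $1.053\,b_M$. So Theorem \ref{main thm} also certifies that this very simple estimator is within $5.3\%$ of the best possible.

\subsection{Evaluation of the Constants}\label{constants}
Equation \eqref{max equation} reduces the computation of $\kappa_M$ to a scalar problem. For $M=3$ it gives
\[
\kappa_3^2=\max_{0\leq\mu\leq2}\frac{\mu(2-\mu)(6-\mu)}{4-\mu}.
\]
Table \ref{constant table} lists some rounded values, which are not used in the proofs.

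\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$M$ & 2 & 3 & 4 & 10\\
\hline
$\kappa_M$ & 2 & 1.294 & 0.961 & 0.381\\
$Mb_M$ & 0.637 & 0.618 & 0.612 & 0.606\\
\hline
\end{tabular}
\caption{The collision parameter and the scaled minimax bias.}
\label{constant table}
\end{table}

It remains to verify the bounds on $b_\infty$ in Theorem \ref{main thm}. We use the limiting continued fraction of Lemma \ref{limit}. At $\tau=1.2026$ and $\mu=1.12$ we have $C_3\leq27\tau/(35\cdot10.88)<0.0853$, and hence
\[
G_\infty>\frac{0.9856}{1.2026}+\frac{0.896}{4.9653}>1 .
\]

Now let $\tau=1.2029$. If $0\leq\mu\leq1$, then $G_\infty\leq1/\tau+0.16<1$. If $\mu=1+w$ with $0\leq w\leq1$, then $C_4\leq1/18$ and so $C_3>0.0838$. With $A=5.0838$ we have
\[
\frac{1+w}{A-w}=\frac1A+\frac{(A+1)w}{A^2}+\frac{(A+1)w^2}{A^2(A-w)},
\]
and therefore
\[
G_\infty\leq\frac{1-w^2}{1.2029}+\frac{0.8(1+w)}{A-w}\leq0.98869+0.18832\,w-0.785\,w^2<0.99999 .
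\]
By Lemma \ref{limit}, $1.2026<\tau_\infty<1.2029$. This gives $0.6046<b_\infty<0.6047$.

\section{Discussion and Future Work}\label{discussion}
Theorem \ref{main thm} and Corollary \ref{local corr} show how far the unbiasedness of the CCP extends to colored noise. Cross-correlation is the best use that can be made of adjacent windows, but its worst-case bias does not decay. With the right tapers, it is optimal among all estimators and the bias decays like $1/M$. In the limit, \eqref{recurrence} becomes the eigenvalue recurrence for the operator \eqref{legendre} at $a=\pi b_\infty=1.899\ldots$, which lies beyond the range $a<3/2$ where \cite{BORS} proves that the spectrum is simple.

Our results assume that the windows are aligned with the period. A constant phase advance of $\theta$ per window multiplies the signal term of the tapered CCP by $W(\theta)$. Since $\|W\|_1=O(1/M)$, this factor is close to one only on a set of measure $O(1/M)$. The tapered CCP therefore needs finer alignment than the CCP. Using runs of $K$ windows, as in Corollary \ref{local corr}, trades bias for tolerance. We have not determined the best bias for a prescribed tolerance, or the minimax mean squared error.

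Two further questions concern nonnegativity and the matrix $H(\kappa)$. The lower bound for nonnegative estimators in Theorem \ref{floor thm} uses non-Gaussian noise. For Gaussian noise alone, our results only place their optimal bias constant between $b_M$ and $1/M$. Finally, we have used only the first collision of eigenvalues, and we do not know whether later collisions solve related extremal problems.

\begin{thebibliography}{99}
\bibitem{Magsino} M. Magsino, Cross-correlation periodograms with decaying noise floor for power spectral density estimation, arXiv:2603.20624 (2026).

\bibitem{Nelson} D. Nelson, Special purpose correlation functions for improved signal detection and parameter estimation, in: Proc. IEEE ICASSP, Vol. 4, 1993, pp. 73--76.

\bibitem{Bartlett} M. S. Bartlett, Periodogram analysis and continuous spectra, Biometrika 37 (1950) 1--16.

\bibitem{Welch} P. D. Welch, The use of fast Fourier transform for the estimation of power spectra, IEEE Trans. Audio Electroacoust. 15 (1967) 70--73.

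\bibitem{Thomson} D. J. Thomson, Spectrum estimation and harmonic analysis, Proc. IEEE 70 (1982) 1055--1096.

\bibitem{Riedel} K. S. Riedel, A. Sidorenko, Minimum bias multiple taper spectral estimation, IEEE Trans. Signal Process. 43 (1995) 188--195.

\bibitem{Schimmel} H. Schimmel, The $(\pm)$ reference: accuracy of estimated mean components in average response studies, Science 157 (1967) 92--94.

\bibitem{GorbachevSurvey} D. V. Gorbachev, Sharp Bernstein--Nikolskii inequalities for polynomials and entire functions of exponential type, arXiv:2609.32072.

\bibitem{HB} L. H\"ormander, B. Bernhardsson, An extension of Bohr's inequality, in: Boundary Value Problems for Partial Differential Equations and Applications, Masson, Paris, 1993, pp. 179--194.

\bibitem{Levin} E. Levin, D. Lubinsky, Asymptotic behavior of Nikolskii constants for polynomials on the unit circle, Comput. Methods Funct. Theory 15 (2015) 459--468.

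\bibitem{BORS} A. Bondarenko, J. Ortega-Cerd\`a, D. Radchenko, K. Seip, The H\"ormander--Bernhardsson extremal function, arXiv:2504.05205 (2025).

\bibitem{GorbachevDim} D. V. Gorbachev, The Nikolskii constant in arbitrary dimension, arXiv:2608.22578 (2026).

\bibitem{Littmann} F. Littmann, A Painlev\'e equation for the H\"ormander--Bernhardsson constant, arXiv:2608.30212 (2026).

\bibitem{Heiss} W. D. Heiss, The physics of exceptional points, J. Phys. A 45 (2012) 444016.

\bibitem{JonesSmith} K. Jones-Smith, R. Kalveks, Vector models in PT quantum mechanics, Int. J. Theor. Phys. 52 (2013) 2187--2195.

\bibitem{Koekoek} R. Koekoek, P. A. Lesky, R. F. Swarttouw, Hypergeometric Orthogonal Polynomials and Their $q$-Analogues, Springer, 2010.

\bibitem{Tsybakov} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

\bibitem{Krein} M. G. Krein, A. A. Nudelman, The Markov Moment Problem and Extremal Problems, American Mathematical Society, 1977.

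\bibitem{Baxter} G. Baxter, An asymptotic result for the finite predictor, Math. Scand. 10 (1962) 137--144.
\end{thebibliography}
\end{document}
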